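\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{NestWD: The Exact Price of Acceleration under Weight-Difference Quantization in Sharded Data Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharded data parallelism can synchronize weights with a few bits per coordinate by sending quantized weight differences, as in SDP4Bit. Workers store the weights but not the momentum, so every step of the optimizer is carried out with a constant relative error. This is known to be harmless for SGD. We determine what it costs for optimizers with momentum. Let $K=LR^2/\varepsilon$, so that Nesterov's method minimizes a smooth convex function in $\Theta(\sqrt K)$ steps. For compressors with contraction parameter $\delta$, which deliver $b=\max\{1,\frac12\log_2\frac1{1-\delta}\}$ accurate bits per message, the optimal worst-case number of rounds among deterministic methods in high dimension is
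\[
\Theta\Big(\tfrac1\delta\;2^{(\log^*K-\log^*b)_+}\sqrt K\Big),
\]
with absolute constants, where $\log^*$ is the iterated logarithm. The upper bound is attained by \textbf{NestWD} (\underline{Nest}ed momentum for \underline{W}eight \underline{D}ifferences), which also handles stochastic, compressed gradients. The lower bound shows that no fixed relative precision recovers Nesterov's rate. One extra unsharded vector per worker removes the factor $2^{(\log^*K-\log^*b)_+}$, so this factor is exactly the price of sharding the momentum.
\end{abstract}

\section{Introduction}

Sharded Data Parallelism (ShardedDP) divides the optimizer state among the workers~\cite{zero}, who must then collect the updated weights at every step. Jia et al.~\cite{sdp} showed with SDP4Bit that about four bits per weight suffice in language model training, provided that weight \emph{differences} are quantized. The technique needs no additional memory, because each worker adds the decoded difference to the model replica it already holds. The same update is known in distributed optimization as EF21-P~\cite{ef21p}.

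The convergence theorem of~\cite{sdp} allows an arbitrary contractive weight compressor, but it covers only SGD. SGD has no momentum to shard, and the experiments use an optimizer that does. Momentum changes the problem. An SGD step is as short as a scaled gradient, so its quantization error is small compared with the progress made. An accelerated step is far longer than a scaled gradient, and a constant fraction of it can displace the next query by much more than the usual analysis tolerates.

Tyurin and Richt\'arik~\cite{twodir} report that their attempts to accelerate EF21-P failed, and they judge the mechanism unsuitable for accelerated methods. Their replacement stores several full vectors on every worker, which is what sharding is meant to avoid. The other known remedy is to compress repeatedly until the error is negligible~\cite{neolithic}. That multiplies the traffic by $\log(1/\varepsilon)$ and amounts to high-precision communication. This leaves the following question: \emph{how fast can any optimizer be when the workers only add quantized differences to their weights?}

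We answer it up to absolute constants, for deterministic methods and worst-case compressors. Our contributions are as follows.
\begin{itemize}
\item We propose NestWD, which nests Nesterov's method inside itself so that almost all steps are short. At any fixed precision it replaces the logarithmic overhead by $2^{\log^*K}$. Its statistical term does not depend on the weight compressor.
\item We prove a matching lower bound for every $\delta\in(0,1)$, including the base $2$. It holds even with exact gradients and unlimited optimizer memory and computation.
\item We show that one additional vector per worker removes the overhead, which separates sharded from replicated momentum.
\item We extend the upper bound to strongly convex and non-convex objectives. The non-convex bound contains the rate of~\cite{sdp} as a special case.
\end{itemize}

\section{Preliminaries}

\subsection{Sharded Data Parallelism with Weight Differences}

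We minimize $f:\R^d\to\R$ starting from $w_0$. Each worker holds the same \emph{replica} $\tilde w$, at which gradients are computed. We treat the owners of the optimizer shards as a single party, the \emph{optimizer}.

\begin{definition}[Weight-difference method]\label{def:method}
Initially $\tilde w=w_0$. In each \emph{round}, the optimizer submits a vector $\Delta$, chosen as an arbitrary function of its past observations, and the workers perform
\[
\tilde w\leftarrow\tilde w+\C(\Delta).
\]
The optimizer then observes the new replica and one gradient estimate at it. After the last round it may output any point.
\end{definition}

Algorithm 4 of~\cite{sdp} is the case in which $\Delta$ is the difference between the SGD main weights and the replica.

\subsection{Quantization}

\begin{definition}[$\delta$-approximate compressor~\cite{ef,sdp}]
A possibly random map $\C:\R^d\to\R^d$ is $\delta$-approximate, for $\delta\in(0,1)$, if $\E\|\C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.
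\end{definition}

The compressor is a black box, called once per round with fresh randomness. It may change between rounds, and this inequality is all that the method knows about it. Note that $\C(0)=0$.

Let $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log_2x)$ for $x>1$. Throughout,
\[
b=\max\Big\{1,\ \tfrac12\log_2\tfrac1{1-\delta}\Big\},\qquad
\Psi(K)=2^{(\log^*K-\log^*b)_+}.
\]
For $\delta\ge3/4$, the root-mean-square relative error of a message is at most $2^{-b}$.

\section{Methodology}

\subsection{Nested Momentum}

A long step can be made accurate by following it with corrections. The number of corrections is logarithmic in the ratio of the step length to the required accuracy. Nesterov's method takes a long step at every iteration, so we rearrange it to make long steps rare.

Algorithm~\ref{alg} has $k$ levels. Level $0$ is a gradient step of size $H_0=\eta$. Level $j$ runs $m_j$ iterations of Nesterov's method, and uses a complete run of level $j-1$ in place of each gradient step. It then acts as a single step of size
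\[
H_j=\tfrac14m_j(m_j+1)H_{j-1}.
\]
Accelerating an inexact inner solver is the idea behind accelerated proximal point methods~\cite{guler,ms,catalyst}. Here it is applied recursively to control step lengths. Because of the factor $\frac14$, each level doubles the number of gradient steps needed.

\begin{algorithm}[h]
\caption{NestWD: call $\textsc{Nest}(k,w_0)$, then output the replica $\tilde w$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{function} $\textsc{Nest}(j,y)$
\IF{$j=0$, and this is the $t$-th such call}
\STATE Repeat $n_t$ times: $\tilde w\leftarrow\tilde w+\C(y-\tilde w)$
\STATE $g\leftarrow$ mean of the gradient estimates from $B_t$ further rounds with $\Delta=0$
\STATE \textbf{return} $(y-\eta g,\ g)$
\ENDIF
\STATE $x^0\leftarrow y$, \ $z^0\leftarrow y$
\FOR{$i=1,\dots,m_j$}
\STATE $y^i\leftarrow\frac{i-1}{i+1}x^{i-1}+\frac2{i+1}z^{i-1}$
\STATE $(x^i,g^i)\leftarrow\textsc{Nest}(j-1,y^i)$
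\STATE $z^i\leftarrow z^{i-1}-\frac i2H_{j-1}g^i$
\ENDFOR
\STATE \textbf{return} $\big(x^{m_j},\ (y-z^{m_j})/H_j\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Level-Dependent Refinement}

We call the level-$0$ calls \emph{leaves}. A level-$j$ call contains $N_j=m_1\cdots m_j$ leaves, with $N_0=1$ and $N=N_k$. For $t\ge2$, let $j(t)$ be the lowest level at which leaves $t-1$ and $t$ belong to the same call. The move between them is at most $2N_{j(t)}^2$ gradient steps long, however long the whole run is. We therefore set
\begin{equation}\label{eq:n}
n_1=0,\qquad n_t=\Big\lceil 12\log_2N_{j(t)}\Big/\log_2\tfrac1{1-\delta}\Big\rceil\quad(t\ge2).
\end{equation}
A level-$j$ move occurs at most once per $N_{j-1}$ leaves. So $N_j$ can be exponential in $\sqrt{N_{j-1}}$ while the average of $n_t$ remains $O(1/\delta)$.

\subsection{Parameters and Memory}\label{sec:par}

The inputs are $L$, a number $K\ge1$, a sample budget $S>0$, and the noise parameter $\hat\rho$ of Assumption~\ref{as:noise}. Put $\nu_1=8\lceil b\rceil$ and $\nu_{j+1}=2^{\nu_j/2}$. Let $k$ be the least index with $2^{\nu_k}\ge2^k\sqrt{8K}$. Set $N_j=2^{\nu_j}$ for $1\le j<k$, and let $N_k$ be the least power of two that is at least $2^k\sqrt{8K}$. Let $m_j=N_j/N_{j-1}$, and choose $\eta$ so that $H_k=K/L$. If the loop counters at leaf $t$ are $i_1,\dots,i_k$, set
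\begin{equation}\label{eq:B}
\pi_t=\prod_{j=1}^k\frac{i_j(i_j+1)}{m_j(m_j+1)},\qquad
Z=\sum_{t=1}^N\sqrt{\pi_t},\qquad
B_t=1+\big\lfloor8\hat\rho+S\sqrt{\pi_t}/Z\big\rfloor.
\end{equation}
The optimizer only forms linear combinations whose coefficients are fixed in advance, so its state shards coordinatewise. With $P$ workers, each stores $O(kd/P)$ numbers of optimizer state, and $k\le1+\log^*K$.

\section{Theoretical Analysis}

All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Lower Bound for All Deterministic Weight-Difference Methods}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$, $K=LR^2/\varepsilon\ge1/c$ and $d\ge K/\delta$. Consider any deterministic weight-difference method that receives the exact value and gradient of $f$ at every replica and runs for
\[
T\le c\,\Psi(K)\sqrt K/\delta
\]
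rounds. There are a convex $L$-smooth $f$ with a minimizer within distance $R$ of $w_0$, and deterministic $\delta$-approximate compressors $\C_1,\dots,\C_T$, for which the output $\hat w$ satisfies $f(\hat w)-\min f>\varepsilon$.
\end{theorem}

The intuition is as follows. The classical resisting oracle~\cite{ny} reveals one affine piece per query and, in suitable units, lets the function value fall by $t$ in $t$ queries. We add a direction along which the function slopes downward. A long move along it is followed by many queries at which the compression error hides all new information. The method must therefore remain at essentially one position $p$ in that direction for long stretches. By tilting its pieces, the oracle can then keep the value above roughly $p^2/t-p\ge-t/4$. This gains a factor of $4$, and the construction can be applied to itself at the cost of one exponential in length.

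\begin{remark}
The theorem concerns the worst case over compressors. It limits every guarantee that, like the one in~\cite{sdp}, uses only the $\delta$-inequality in each round. If the method never submits the same nonzero vector twice, the proof gives a single operator $\C_1=\dots=\C_T$.
\end{remark}

\subsection{Convergence Analysis}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient estimates]\label{as:noise}
Conditionally on the past, an estimate $g$ at $w$ satisfies $\E g=\nabla f(w)$ and $\E\|g-\nabla f(w)\|^2\le\hat\rho\|\nabla f(w)\|^2+\hat\sigma^2$.
\end{assumption}

In~\cite{sdp}, a stochastic gradient with variance at most $\rho\|\nabla f\|^2+\sigma^2$ passes through an unbiased compressor with relative variance $\kappa$. This gives Assumption~\ref{as:noise} with $\hat\rho=\rho\kappa+\rho+\kappa$ and $\hat\sigma^2=(1+\kappa)\sigma^2$. We write $\chi=1/\delta+\hat\rho$.

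\begin{theorem}[Convergence error bound]\label{thm:upper}
Let $f$ be convex with minimizer $w^*$, and let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. For any $\delta$-approximate compressors, $K\ge1$ and $S>0$, NestWD uses at most $S+2500\,\chi\Psi(K)\sqrt K$ rounds, and its final replica satisfies
\[
\E f(\tilde w)-f(w^*)\le\frac{L\|w_0-w^*\|^2}{K}+\frac{4\hat\sigma^2K}{LS}.
\]
\end{theorem}

Apply this with parameters $2LR^2/\varepsilon$ and $S=1+16\hat\sigma^2R^2/\varepsilon^2$. Since $\Psi(2K)\le2\Psi(K)$, combining it with Theorem~\ref{thm:lower} gives our main result.

\begin{corollary}[Optimal complexity]
Let $\|w_0-w^*\|\le R$ and $K=LR^2/\varepsilon\ge1/c$. NestWD reaches expected error $\varepsilon$ in
\[
O\big(\chi\Psi(K)\sqrt K+\hat\sigma^2R^2/\varepsilon^2\big)
\]
rounds. With exact gradients and $d\ge K/\delta$, the optimal worst-case number of rounds of a deterministic weight-difference method is $\Theta(\Psi(K)\sqrt K/\delta)$, uniformly in $\delta\in(0,1)$.
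\end{corollary}

\begin{remark}
For $\delta\ge3/4$, Nesterov's rate is attainable if and only if $\log^*b\ge\log^*K-O(1)$. Thus $b=\log\log\log K$ accurate bits per message suffice, and no constant does. The term $\hat\sigma^2R^2/\varepsilon^2$ is the usual optimal statistical term~\cite{lan}.
\end{remark}

The overhead is caused by the workers' lack of momentum.

\begin{proposition}[Replicated momentum]\label{prop:two}
Suppose each worker may also store one earlier replica and extrapolate from it. Then the error bound of Theorem~\ref{thm:upper} is attainable in $S+O(\chi\sqrt K)$ rounds.
\end{proposition}

\begin{table}[h]
\centering
\caption{Rounds for smooth convex objectives, with exact gradients and $\delta\le3/4$.}
\begin{tabular}{lll}
\toprule
Result & Unsharded state & Rounds\\
\midrule
Gradient descent with weight differences~\cite{ef21p} & replica & $O(K/\delta)$\\
Nesterov with repeated compression, as in~\cite{neolithic} & replica & $O(\sqrt K\log K/\delta)$\\
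Theorems~\ref{thm:lower} and~\ref{thm:upper} & replica & $\Theta(2^{\log^*K}\sqrt K/\delta)$\\
Proposition~\ref{prop:two} & replica and one vector & $O(\sqrt K/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

Standard restart and proximal reductions~\cite{catalyst,paquette} extend the upper bound.

\begin{corollary}\label{cor:ext}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $f(w_0)-\inf f\le\Delta_0$.
\begin{enumerate}
\item[(a)] If $f$ is $\mu$-strongly convex and $\varepsilon\le\Delta_0/2$, a weight-difference method reaches expected error $\varepsilon$ in $O\big(\chi\Psi(L/\mu)\sqrt{L/\mu}\,\log(\Delta_0/\varepsilon)+\hat\sigma^2/(\mu\varepsilon)\big)$ rounds.
\item[(b)] Suppose $f+\frac\lambda2\|\cdot\|^2$ is convex, where $0<\lambda\le L$, and $\varepsilon^2\le\lambda\Delta_0$. Let $w^+$ denote the minimizer of $f+\lambda\|\cdot-w\|^2$. A weight-difference method finds $w$ with $\E\|2\lambda(w-w^+)\|^2\le\varepsilon^2$ in
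$O\big(\chi\Psi(L/\lambda)\sqrt{L\lambda}\,\Delta_0/\varepsilon^2+\hat\sigma^2\lambda\Delta_0/\varepsilon^4\big)$ rounds.
\end{enumerate}
\end{corollary}

\begin{remark}
The vector $2\lambda(w-w^+)=\nabla f(w^+)$ is the standard stationarity measure for weakly convex functions~\cite{dd}. Every $L$-smooth function admits $\lambda=L$, and then $\|\nabla f(w)\|\le\frac32\|\nabla f(w^+)\|$. Part (b) therefore recovers the non-convex rate of~\cite{sdp} up to constants.
\end{remark}

\section{Related Work}

QSDP~\cite{qsdp} and ZeRO++~\cite{zeropp} quantize the weights themselves in ShardedDP. SDP4Bit~\cite{sdp} and EF21-P~\cite{ef21p} compress differences and are analyzed without acceleration. Tight analyses of particular error feedback algorithms appear in~\cite{tight}.

Among accelerated methods, 2Direction~\cite{twodir} uses extra worker state and occasional uncompressed broadcasts, and BiCoLoR~\cite{bicolor} relies on local training. Proposition~\ref{prop:two} is a simple instance of the principle, present in~\cite{twodir}, that workers with more state can predict the next iterate. ADEF~\cite{adef} compresses gradients and broadcasts exact weights. These works also treat heterogeneous data, whereas we follow~\cite{sdp} in modeling only the aggregated gradient. Repeated compression is due to NEOLITHIC~\cite{neolithic}. That paper also proves an $\Omega(\sqrt K/\delta)$ bound for zero-respecting methods with a compressed uplink. To our knowledge, no larger lower bound was known for weight differences, nor any overhead smaller than logarithmic.

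Work on inexact oracles~\cite{dgn,gaucher} studies a wrong gradient at the requested point. In our lower bound the gradient is exact and the point is known, but the method cannot choose that point exactly. We build on the resisting oracle of~\cite{ny} and its smoothed forms~\cite{gn,drori}. Convex ``walls'' that hide information were used in a different way in~\cite{bubeck}.

\section{Conclusion}

When workers can only add compressed differences to their weights, acceleration costs a factor of $\Theta(\Psi(K)/\delta)$ in rounds. At a fixed precision this factor is unbounded, but it grows extremely slowly. The result is asymptotic: we have not optimized the constants or run experiments, and we do not analyze AdamW. It remains open whether a randomized optimizer, or a codec designed together with the optimizer, can remove $\Psi$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

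By translating and scaling $f$, assume $w_0=0$ and $L=1$. Notation in this subsection is independent of Section~3. Fix an integer $k\ge0$, to be chosen at the end. An adversary will build the compressors and the function while interacting with the method.

\subsubsection*{The compressors}

Group the rounds into \emph{turns} of $h=\lfloor1/\delta\rfloor$ rounds. The replica after a round is a \emph{query}. When $\Delta$ is submitted, write $u=\delta\Delta$ and call $\|u\|$ the \emph{length} of the round.

At the start of turn $t$, after seeing its first submitted vector, the adversary creates finitely many \emph{fresh} subspaces. These are orthogonal to each other, to all earlier subspaces, and to all vectors submitted so far. They include three-dimensional subspaces $E_{t,0},\dots,E_{t,k}$. Each $E_{t,j}$ is spanned by a unit vector $z_{t,j}$ and a plane orthogonal to it. Let $P_{t,j}$ be the projection onto that plane.

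In a round of turn $t$ with current replica $w$, choose a unit vector $\zeta_j$ in the $j$-th plane with $\ip{\zeta_j}{u}=0$ and $\ip{\zeta_j}{w}\ge0$. The compressor of this round returns
\[
\C(\Delta)=u+\|u\|\sum_{j=0}^kA_j\zeta_j,\qquad A_j=2^{-j-1}\sqrt{(1-\delta)/\delta},
\]
and is the identity on all other inputs. It is $\delta$-approximate, because
\[
\|\C(\Delta)-\Delta\|^2\le\big((1-\delta)^2+\delta(1-\delta)\big)\|\Delta\|^2=(1-\delta)\|\Delta\|^2.
\]
Two facts follow from the construction. Each query is orthogonal to all subspaces created in later turns. In a round of turn $t$, the projection of the replica onto any created subspace other than $E_{t,0},\dots,E_{t,k}$ moves by at most the length of the round.

Let $c_j=8\cdot4^j$, $\Lambda_0=8e^8$, and $\Lambda_j=2^{b+2}e^{c_j}$ for $j\ge1$. Define the \emph{walls}
\[
W_{t,j}(x)=\ip{z_{t,j}}{x}+\tfrac12\Lambda_j\|P_{t,j}x\|,
\]
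except that $W_{t,0}(x)=\ip{z_{t,0}}{x}$ when $h=1$. Each wall is convex, positively homogeneous and $\Lambda_j$-Lipschitz.

\begin{lemma}\label{lem:wall}
Let $w$ be a query of turn $t$, and let $U$ be the total length of the rounds of turn $t$ up to $w$. Then $W_{t,0}(w)\ge0$, and $W_{t,j}(w)\ge U$ for $j\ge1$.
\end{lemma}

\begin{proof}
Write $P=P_{t,j}$ and $\alpha=A_j^2/2=(1-\delta)/(\delta c_j)$. If a round takes $w'$ to $w''$, the choice of $\zeta_j$ gives
\[
\|Pw''\|^2\ge\|Pw'+Pu\|^2+2\alpha\|u\|^2\ge\frac{\|Pw'\|^2}{1+1/\alpha}+\alpha\|u\|^2.
\]
The last step uses $\|Pw'\|^2\le(1+1/\alpha)(\|Pw'+Pu\|^2+\alpha\|Pu\|^2)$. We have $(h-1)/\alpha\le c_j$ and $\alpha/h\ge(1-\delta)/c_j$. Unrolling over at most $h$ rounds and applying Cauchy--Schwarz,
\[
\|Pw\|^2\ge e^{-(h-1)/\alpha}\,\alpha U^2/h\ge(1-\delta)e^{-2c_j}U^2\ge4^{-b}e^{-2c_j}U^2.
\]
Also $|\ip{z_{t,j}}{w}|\le U$. Hence $W_{t,j}(w)\ge-U+2U$ for $j\ge1$. If $h\ge2$, then $b=1$ and the same computation covers $j=0$. If $h=1$, then $\ip{z_{t,0}}{w}=0$ by freshness.
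\end{proof}

\subsubsection*{Strategies}

A \emph{level-$j$ strategy} of length $M$, drop $D$ and scale $\gamma>0$ is a rule for playing $M$ consecutive turns, beginning at any turn. It \emph{owns} the subspaces $E_{t,i}$ with $i\le j$ of these turns, and it may create and own additional fresh lines. Each owned subspace $E$, with projection $\Pi_E$, is assigned a vector $v_E\in E$ and a number $\Lambda_E$ on creation.

At the start of turn $t$, the strategy announces a convex \emph{piece} $\varphi_t:\R^d\to\R$. The piece depends only on the projections onto the owned subspaces created so far, and is $\Lambda_E$-Lipschitz along each $E$. Put $v=\sum_Ev_E$, and let $\Phi_t$ be the maximum of the strategy's pieces up to turn $t$.

A point $x$ is \emph{admissible} for a query $w$ of turn $t$ if $\|\Pi_E(x-w)\|\le\Lambda_E$ for every owned $E$ created by turn $t$, and $\Pi_Ex=0$ for every owned $E$ created later. Against every method, a strategy must satisfy:
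\begin{enumerate}
\item[(S1)] $\varphi_t(0)\le0$, and $\varphi_t(x+sv)\le\varphi_t(x)-\gamma s$ for all $x$ and all $s\ge0$.
\item[(S2)] $\Phi_t(x)\ge-\gamma^2D$ whenever $x$ is admissible for a query of turn $t$.
\item[(S3)] $\varphi_r(x)\le\Phi_t(x)$ for every such $x$ and every $r>t$.
\end{enumerate}

It suffices to construct strategies of scale $1$. To obtain scale $\gamma$, divide all queries and submitted vectors by $\gamma$, announce $\gamma^2\varphi_t(x/\gamma)$, and multiply each $\Lambda_E$ by $\gamma$. The compression rule is homogeneous, and $v$, $M$ and $D$ are unchanged.

\begin{lemma}[A factor of four per level]\label{lem:strategy}
There are numbers $M_j,D_j$, independent of $k$, such that a level-$j$ strategy of length $M_j$ and drop $D_j$ exists for every $j\le k$. They satisfy $M_0=1$, $M_j\ge8M_{j-1}$, and
\[
\|v\|^2\le2M_j,\qquad1\le D_j\le e^4\Lambda_0^2\,4^{-j}M_j,\qquad\log^*M_j\le j+\log^*b+O(1).
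\]
\end{lemma}

\begin{proof}
For $j=0$, take $\varphi_t=W_{t,0}$, $v=-z_{t,0}$ and $\Lambda_E=\Lambda_0$. By Lemma~\ref{lem:wall}, $W_{t,0}(x)\ge-\Lambda_0^2$ at admissible points. So $M_0=1$ and $D_0=\Lambda_0^2$ work.

Let $j\ge1$, and abbreviate $M=M_{j-1}$, $D=D_{j-1}$ and $\Lambda=\Lambda_j$.

\medskip\noindent\emph{Step 1: construction.} Set
\begin{gather*}
\xi=2^{-j},\qquad a=\tfrac{1+\xi}2,\qquad\Gamma=a^2/\xi,\qquad n=\xi^{-3},\qquad F=nM,\\
U^*=\xi^{-2}\Lambda(3\Lambda)^F,\qquad\theta=16FU^*/\xi^2,\qquad Q=\lceil\theta^2\rceil.
\end{gather*}
Then $\frac12<a<1\le\Gamma\le1/\xi$. The strategy has $Q$ \emph{phases}, each made of $n$ \emph{blocks} of $M$ turns. Thus $M_j=QF$.

In its first turn, the strategy creates a fresh line with unit vector $\mathbf e$, and assigns it $v_E=\theta\mathbf e$ and $\Lambda_E=1$. Let $p(x)=\ip{\mathbf e}{x}/\theta$. Each $E_{t,j}$ is assigned $v_E=-\xi z_{t,j}$ and $\Lambda_E=\xi^{-2}\Lambda$.

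The strategy maintains a continuous convex function $\beta:[a,\Gamma]\to[0,\infty)$, initially zero. At the start of a phase, let $p_0$ be the value of $p$ at the replica just before the phase. With $G$ ranging over $[a,\Gamma]$, define
\[
\ell_0=\max_G\{Gp_0-\beta(G)\},\qquad G(\ell)=\min\{G:Gp_0-\beta(G)\ge\ell\}\quad(\ell\le\ell_0).
\]
The function $G(\ell)$ is nondecreasing. For $i\ge1$ put
\[
G_i=G(\ell_{i-1}),\qquad\ell_i=\ell_{i-1}-(1+\xi)G_i^2D,
\]
and for $0\le i\le n$ put
\[
\beta_i(G)=\max\{\beta(G),\,Gp_0-\ell_i\},\qquad Y_i(p)=\max_G\{(G-1)p-\beta_i(G)\}.
\]
Note that $\beta_0=\beta$ and $\beta_{i-1}(G_i)=G_ip_0-\ell_{i-1}$. At the end of the phase, $\beta$ is replaced by $\beta_n$. We call $Y_i$ the \emph{barrier} of block $i$. Barriers are nonincreasing from block to block, also across phases.

In block $i$, run a new level-$(j-1)$ strategy of scale $G_i$, and inherit its subspaces and assignments. When it announces $\psi_t$, announce
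\begin{equation}\label{eq:piece}
\varphi_t(x)=\max\Big\{(G_i-1)p(x)-\beta_{i-1}(G_i)+\psi_t(x),\ \ Y_i(p(x))+\xi^{-2}W_{t,j}(x)\Big\}.
\end{equation}
This function is convex. It has the assigned Lipschitz constants, since $|G-1|/\theta\le1$.

\medskip\noindent\emph{Step 2: (S1).} Both terms of~\eqref{eq:piece} are nonpositive at $0$, because $\beta_{i-1},\beta_i\ge0$. Adding $sv$ increases $p$ by $s$. The first term then changes by at most $(G_i-1)s-G_is=-s$. The second changes by at most $(\Gamma-1)s-s/\xi\le-s$.

\medskip\noindent\emph{Step 3: admissible points lie above the barrier.} Let $x$ be admissible for a query $w$ of a turn $t$ in block $i$, and write $p=p(x)$. We claim that
\begin{equation}\label{eq:barrier}
\Phi_t(x)\ge Y_i(p).
\end{equation}
For each turn $r\le t$ of the current phase, let $U_r$ be its total length, counted only up to $w$ when $r=t$.

Suppose first that every $U_r\le U^*$. Then $|p-p_0|\le(FU^*+1)/\theta\le\xi^2/8$, so $|G(p-p_0)|\le\xi/8$ for all $G\in[a,\Gamma]$. The point $x$ is admissible for the inner strategy too. By its property (S2), and since $G_i^2D\ge\frac14$,
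\[
\Phi_t(x)\ge G_i(p-p_0)+\ell_{i-1}-G_i^2D-p\ge\ell_i+\xi G_i^2D-\tfrac\xi8-p\ge\ell_i+\tfrac\xi8-p.
\]
On the other hand, $\beta_i(G)\ge Gp_0-\ell_i$ gives $Y_i(p)\le\ell_i+\frac\xi8-p$. This proves~\eqref{eq:barrier} in this case.

Otherwise some turn of the phase has length above $U^*$. Choose the turn $r\le t$ of the phase that maximizes $(3\Lambda)^rU_r$. Then
\[
U_r\ge(3\Lambda)^{1-F}U^*=3\xi^{-2}\Lambda^2,\qquad U_s\le(3\Lambda)^{r-s}U_r\quad(r<s\le t).
\]
By Lemma~\ref{lem:wall} and the Lipschitz property,
\[
W_{r,j}(w)\ge U_r-\Lambda\sum_{r<s\le t}U_s\ge U_r\Big(1-\frac{\Lambda}{3\Lambda-1}\Big)\ge\frac{U_r}2\ge\xi^{-2}\Lambda^2.
\]
Admissibility now gives $W_{r,j}(x)\ge0$. So $\varphi_r(x)$ is at least the barrier of the block containing $r$, which is at least $Y_i(p)$. This proves~\eqref{eq:barrier}.

\medskip\noindent\emph{Step 4: (S3).} Keep the same $x$ and let $r>t$. Since $W_{r,j}(x)=0$, the second term of $\varphi_r(x)$ is a current or later barrier. By~\eqref{eq:barrier} it is at most $\Phi_t(x)$.

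If $r$ is in the same block as $t$, the first term is at most $\Phi_t(x)$ by (S3) for the inner strategy. If $r$ is in a later block, then $\psi_r(x)=\psi_r(0)\le0$. The first term is then at most the barrier of the block preceding that of $r$, and~\eqref{eq:barrier} applies again.

\medskip\noindent\emph{Step 5: (S2).} Let $\bar\beta$ be the final value of $\beta$. Taking $G=1$ in the barrier, \eqref{eq:barrier} gives $\Phi_t(x)\ge-\bar\beta(1)$. It remains to bound $\bar\beta(1)$.

Let $\omega$ be the measure on $[a,\Gamma]$ with $\omega([G,\Gamma])=G^{-2}$ for every $G\in[a,\Gamma]$. Its mass is $a^{-2}$, and
\[
\int G\,d\omega=\frac1a+\int_a^\Gamma\frac{dG}{G^2}=\frac2a-\frac1\Gamma=\frac{2a-\xi}{a^2}=\frac1{a^2}.
\]
So $a^2\omega$ is a probability measure with mean $1$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\bar\beta(1)\le a^2\int\bar\beta\,d\omega.
\end{equation}
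Within one phase, $\beta_n(G)-\beta(G)=\int_{\ell_n}^{\ell_0}\mathbf 1\{Gp_0-\beta(G)\ge\ell\}\,d\ell$. The indicator vanishes unless $G\ge G(\ell)$. Therefore
\[
\int(\beta_n-\beta)\,d\omega\le\int_{\ell_n}^{\ell_0}\frac{d\ell}{G(\ell)^2}\le\sum_{i=1}^n\frac{\ell_{i-1}-\ell_i}{G_{i+1}^2}=(1+\xi)D\sum_{i=1}^n\frac{G_i^2}{G_{i+1}^2}.
\]
The ratios in the last sum are at least $1$, and their product is at most $(\Gamma/a)^2\le\xi^{-2}$. For numbers $x_i\ge1$ we have $\sum_i(x_i-1)\le\prod_ix_i-1$. So the sum is at most $n+\xi^{-2}=(1+\xi)n$. Adding over the $Q$ phases and using~\eqref{eq:jensen},
\[
\bar\beta(1)\le D_j:=\tfrac14(1+\xi)^4QnD.
\]

\medskip\noindent\emph{Step 6: parameters.} We have $D_j\ge1$ and $D_j/M_j=\frac14(1+2^{-j})^4D_{j-1}/M_{j-1}$. Since $\prod_{j\ge1}(1+2^{-j})\le e$, the bound on $D_j$ follows.

Level $j$ adds $\theta^2/M_j+\xi^2\le1/F+\xi^2\le2\cdot4^{-j}$ to $\|v\|^2/M_j$. This ratio starts at $1$, so it stays below $2$.

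Finally, $\theta\le16F^3(3\Lambda)^{F+1}$ and $\log_2(3\Lambda)=O(b4^j)$. Hence $\log_2M_j\le Cb\,32^jM_{j-1}$ for an absolute constant $C\ge1$. The numbers $X_j=2Cb\,32^{j+1}M_j\ge64$ then satisfy
\[
X_j\le32X_{j-1}2^{X_{j-1}/2}\le2^{X_{j-1}}.
\]
Thus $\log^*M_j\le j+\log^*(64Cb)\le j+\log^*b+O(1)$.
\end{proof}

\subsubsection*{The hard function}

Let $C_1^2=28e^4\Lambda_0^2$ and assume $K\ge C_1^2$. Choose the largest $k$ with $M_k\le\sqrt K/C_1$. Then $K<C_1^2M_{k+1}^2$, so Lemma~\ref{lem:strategy} gives $\log^*K\le k+\log^*b+O(1)$. Hence $2^k\ge c'\Psi(K)$ for an absolute $c'>0$.

Let $m$ be the largest multiple of $M_k$ not exceeding $2^k\sqrt K/C_1$. Then $m$ turns contain at least $2^k\sqrt K/(4C_1\delta)$ rounds, which is at least $T$ if $c$ is small enough. Pad the method with zero messages so that it lasts exactly $m$ turns. Put
\[
D=\frac m{M_k}D_k,\qquad\gamma=\frac R{3D\sqrt{3m}}.
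\]
Play $m/M_k$ level-$k$ strategies of scale $\gamma$ in succession, subtracting $(i-1)\gamma^2D_k$ from the pieces of the $i$-th. At an admissible point of the $i$-th strategy, the current maximum is at least $-i\gamma^2D_k$. Every piece of a later strategy takes there its value at $0$, which is at most $-i\gamma^2D_k$. So the concatenation satisfies (S1)--(S3) with length $m$, drop $D$ and $\|v\|^2\le2m$.

Answer each query $w$ of turn $t$ with the value and gradient at $w$ of the Moreau envelope $\min_x\{\Phi_t(x)+\frac12\|x-w\|^2\}$. The minimizer $x_w$ satisfies $w-x_w\in\partial\Phi_t(x_w)$. This subgradient lies in the span of the subspaces created so far, and its projection onto each $E$ has norm at most $\Lambda_E$. Hence $x_w$ is admissible for $w$.

After the output $\hat w$ is produced, choose a fresh unit vector $z$ that is also orthogonal to $\hat w$. Define
\[
\varphi(x)=\max\big\{\Phi_m(x),\ \gamma\ip zx-\gamma^2D,\ -3\gamma^2D\big\},\qquad
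f(w)=\min_x\big\{\varphi(x)+\tfrac12\|x-w\|^2\big\}.
\]
As a Moreau envelope, $f$ is convex and $1$-smooth, with the same minimizers and minimum as $\varphi$.

For a query $w$ of turn $t$, we have $\varphi\ge\Phi_t$ everywhere. Moreover $\varphi(x_w)=\Phi_t(x_w)$, by (S2), (S3) and $\ip z{x_w}=0$. So $x_w$ also attains the minimum that defines $f(w)$, and the answers given were exactly $f(w)$ and $\nabla f(w)=w-x_w$. Since the method is deterministic, running it on $f$ with the constructed compressors reproduces this interaction.

Let $w^*=3\gamma D(v-z)$. Then $\|w^*\|\le3\gamma D\sqrt{3m}=R$, and (S1) shows that $\varphi(w^*)=-3\gamma^2D$. Thus $w^*$ is a minimizer. The middle piece of $\varphi$ gives $f(\hat w)\ge-\gamma^2D-\gamma^2/2\ge-2\gamma^2D$. Therefore
\[
f(\hat w)-\min f\ge\gamma^2D=\frac{R^2}{27mD}\ge\frac{4^kR^2}{27e^4\Lambda_0^2m^2}\ge\frac{28}{27}\cdot\frac{R^2}K>\varepsilon.
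\]

It remains to count dimensions. There are $hm$ submitted vectors, $(k+1)m$ three-dimensional subspaces, and the vectors $\hat w$ and $z$. There are at most $2m$ extra lines, since each contributes at least $1$ to $\|v\|^2$. The total is at most $(3k+8)m/\delta$. Since $(3k+8)2^k\le8\cdot8^k\le8M_k\le8\sqrt K$, this is at most $8K/(C_1\delta)\le d$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

At leaf $t$, let $y_t$ be the input, $w_t=y_t+e_t$ the replica after the $n_t$ messages, $g_t$ the averaged estimate, and $x_t=y_t-\eta g_t$. All of these have finite second moments, by induction on $t$. Define
\[
\mathcal E=\sum_t\pi_t\E\|e_t\|^2,\qquad\mathcal G=\sum_t\pi_t\E\|g_t\|^2,\qquad
r_t=L\E\|e_t\|^2-\frac\eta4\E\|g_t\|^2+\frac{\eta\hat\sigma^2}{B_t}.
\]

\begin{lemma}[Schedule]\label{lem:sched}
Each $m_j$ is an integer at least $2$, $\eta\le1/(8L)$, and $\eta Z^2\le2H_k$. The number of rounds is at most $S+2500\chi\Psi(K)\sqrt K$.
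\end{lemma}

\begin{proof}
The $\nu_j$ are even integers with $\nu_1\ge8$ and $\nu_{j+1}\ge2\nu_j$. By the choice of $k$ we have $2N_{k-1}\le N\le2^{\nu_k}$. This proves the claim about $m_j$. Next, $K/L=H_k\ge\eta N^2/4^k\ge8K\eta$, so $\eta\le1/(8L)$.

Since $\sum_{i\le m}\sqrt{i(i+1)}\le m(m+2)/2$ and $\sum_{j<k}1/m_j<1/100$,
\[
\eta Z^2\le H_k\prod_{j=1}^k\Big(\frac{m_j+2}{m_j+1}\Big)^2\le\tfrac{16}9e^{1/50}H_k\le2H_k.
\]

We have $\nu_{j+1}/4\ge2^{\nu_j/4}$ and $\nu_1/4\ge b$, so $\log^*\nu_j\ge j-1+\log^*b$. If $k\ge2$, minimality of $k$ gives $\log_2K>2\nu_{k-1}-2k-1\ge\nu_{k-1}$, and hence $\log^*K\ge k-1+\log^*b$. In all cases $2^k\le2\Psi(K)$. Thus $N\le2^{k+1}\sqrt{8K}\le12\Psi(K)\sqrt K$.

At most $N/N_{j-1}$ leaves have $j(t)=j$, and $\log_2\frac1{1-\delta}\ge\delta b$. Therefore
\[
\sum_tn_t\le N+\frac{12N}{\delta b}\sum_{j=1}^k\frac{\nu_j}{N_{j-1}}
=N+\frac{12N}{\delta b}\Big(\nu_1+\sum_{j=2}^kN_{j-1}^{-1/2}\Big)\le N+\frac{204N}\delta.
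\]
Also $\sum_tB_t\le S+(1+8\hat\rho)N$. The total is at most $S+206\chi N$.
\end{proof}

\begin{lemma}[Each call acts as one step]\label{lem:descent}
Suppose $\textsc{Nest}(j,y)$ returns $(x,g)$. For every square-integrable $u$ determined before the call,
\[
\E[f(x)-f(u)]\le\E\Big[\ip g{y-u}-\frac{H_j}2\|g\|^2\Big]+\sum_t\pi_t^{(j)}r_t.
\]
The sum is over the leaves of the call, and $\pi_t^{(j)}$ is the product of the first $j$ factors of $\pi_t$ in~\eqref{eq:B}.
\end{lemma}

\begin{proof}
For $j=0$, smoothness and convexity at $w_t$ give
\[
f(x_t)-f(u)\le\ip{\nabla f(w_t)}{x_t-u}+L\|e_t\|^2+L\eta^2\|g_t\|^2.
\]
By unbiasedness, the inner product has expectation $\E\ip{g_t}{y_t-u}-\eta\E\|\nabla f(w_t)\|^2$. Since $B_t\ge8\hat\rho$, Assumption~\ref{as:noise} gives $\E\|\nabla f(w_t)\|^2\ge\frac78\E\|g_t\|^2-\hat\sigma^2/B_t$. Together with $L\eta\le\frac18$, this proves the claim.

For $j\ge1$, put $a_i=\frac i2H_{j-1}$ and $A_i=\sum_{l\le i}a_l=\frac{i(i+1)}4H_{j-1}$. Apply the induction hypothesis to the $i$-th subcall with $u^i=(A_{i-1}x^{i-1}+a_iu)/A_i$, and let $R_i$ be its residual sum. We have $A_i(y^i-u^i)=a_i(z^{i-1}-u)$ and $A_iH_{j-1}\ge a_i^2$. By convexity,
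\begin{align*}
A_i\E[f(x^i)-f(u)]-A_{i-1}\E[f(x^{i-1})-f(u)]
&\le\E\big[a_i\ip{g^i}{z^{i-1}-u}-\tfrac12a_i^2\|g^i\|^2\big]+A_iR_i\\
&=\tfrac12\E\big[\|z^{i-1}-u\|^2-\|z^i-u\|^2\big]+A_iR_i.
\end{align*}
Sum over $i$, divide by $A_{m_j}=H_j$, and substitute $z^0=y$ and $z^{m_j}=y-H_jg$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
$\mathcal E\le\frac12\eta^2\mathcal G$.
\end{lemma}

\begin{proof}
Consider a level-$j$ call with input $y$, and let $\mathcal K$ be the convex hull of $0$ and its leaf gradients. The gradient it returns is a convex combination of leaf gradients, so it lies in $\mathcal K$. We claim that the returned point and all leaf inputs lie in $y-\eta N_j^2\mathcal K$.

This is clear for $j=0$. For $j\ge1$, put $q=\eta N_{j-1}^2\ge H_{j-1}$, so that $z^i\in y-i^2q\mathcal K$. If $x^{i-1}\in y-(i-1)^2q\mathcal K$, then $y^i$ lies in that set too. By induction on $j$, the point $x^i$ and the leaf inputs of the $i$-th subcall lie in $y-((i-1)^2+1)q\mathcal K\subseteq y-i^2q\mathcal K$. The claim follows by induction on $i$.

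Now fix $t\ge2$ and $j=j(t)$, and let $s$ range over the leaves of the level-$j$ call containing $t-1$ and $t$. The claim gives $\|y_t-y_{t-1}\|^2\le4\eta^2N_j^4\sum_s\|g_s\|^2$. Each message multiplies the expected squared distance to $y_t$ by at most $1-\delta$. By~\eqref{eq:n},
\[
\E\|e_t\|^2\le N_j^{-12}\E\|y_t-w_{t-1}\|^2\le2N_j^{-12}\E\|e_{t-1}\|^2+8\eta^2N_j^{-8}\sum_s\E\|g_s\|^2.
\]
Within the call, $\pi_t\le N_j^2\pi_s$. Hence
\[
\pi_t\E\|e_t\|^2\le2N_j^{-10}\pi_{t-1}\E\|e_{t-1}\|^2+8\eta^2N_j^{-6}\sum_s\pi_s\E\|g_s\|^2.
\]
For each $j$, a given $s$ appears for at most $N_j$ values of $t$. Summing over $t$, with $e_1=0$ and $N_j\ge2^j$, gives $\mathcal E\le2^{-9}\mathcal E+\frac8{31}\eta^2\mathcal G$.
\end{proof}

We can now finish the proof. The top call returns $x_N$. Lemma~\ref{lem:descent} with $u=w^*$ gives
\[
\E f(x_N)-f(w^*)\le\frac{\|w_0-w^*\|^2}{2H_k}+L\mathcal E-\frac\eta4\mathcal G+\frac{\eta\hat\sigma^2Z^2}S,
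\]
where we used $B_t\ge S\sqrt{\pi_t}/Z$. By smoothness and $\|\nabla f(x_N)\|^2\le2L(f(x_N)-f(w^*))$,
\[
f(w_N)-f(w^*)\le2\big(f(x_N)-f(w^*)\big)+L\|w_N-x_N\|^2.
\]
Since $\pi_N=1$, we have $\E\|w_N-x_N\|^2\le2\mathcal E+2\eta^2\mathcal G$. Using $\eta Z^2\le2H_k$,
\[
\E f(w_N)-f(w^*)\le\frac{\|w_0-w^*\|^2}{H_k}+\frac{4\hat\sigma^2H_k}S+\Big(4L\mathcal E+2L\eta^2\mathcal G-\frac\eta2\mathcal G\Big).
\]
The bracket is nonpositive by Lemma~\ref{lem:track} and $L\eta\le\frac18$. Substituting $H_k=K/L$ gives the error bound, and Lemma~\ref{lem:sched} counts the rounds. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Use one level with $m_1=N=\lceil2\sqrt{8K}\rceil$ and $H_1=K/L$. Then $\eta\le1/(8L)$ and $\eta Z^2\le2H_1$, as before. Eliminating $x^i$ and $z^i$ from Algorithm~\ref{alg} gives
\[
y_{t+1}=y_t+\tfrac{t-1}{t+2}(y_t-y_{t-1})-\tfrac{2t}{t+2}\eta g_t+\tfrac{t-1}{t+2}\eta g_{t-1},
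\]
where terms with index $0$ are absent. Let the workers first move to $w_t+\frac{t-1}{t+2}(w_t-w_{t-1})$. The distance from this point to $y_{t+1}$ is at most $2\|e_t\|+\|e_{t-1}\|+2\eta\|g_t\|+\eta\|g_{t-1}\|$. After $\lceil6/\delta\rceil$ messages,
\[
\E\|e_{t+1}\|^2\le10e^{-6}\,\E\big[\|e_t\|^2+\|e_{t-1}\|^2+\eta^2\|g_t\|^2+\eta^2\|g_{t-1}\|^2\big].
\]
We have $\pi_{t+1}\le3\pi_t$, and $\pi_{t+1}\le6\pi_{t-1}$ for $t\ge2$. So $\mathcal E\le90e^{-6}(\mathcal E+\eta^2\mathcal G)\le\frac13(\mathcal E+\eta^2\mathcal G)$, which is the conclusion of Lemma~\ref{lem:track}. The rest of the proof of the error bound is unchanged, and the number of rounds is $S+O(\chi N)$. \qed

\subsection{Proof of Corollary~\ref{cor:ext}}

(a) Restart NestWD from its final replica, with $K=8L/\mu$ and $S=1+128\cdot2^s\hat\sigma^2/(\mu\Delta_0)$ in stage $s=0,1,\dots$. Recall that $\frac\mu2\|w-w^*\|^2\le f(w)-f(w^*)$. By Theorem~\ref{thm:upper}, an expected error of at most $2^{-s}\Delta_0$ before stage $s$ becomes at most $2^{-s-1}\Delta_0$ after it. Add the costs of $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages.

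(b) From the current replica $w$, run NestWD on $F=f+\lambda\|\cdot-w\|^2$, which is $\lambda$-strongly convex and $3L$-smooth. The optimizer adds the gradient of the quadratic term itself. Let $r=\|w-w^+\|$. For every $x$,
\[
\|\nabla f(x)\|\le\|\nabla F(x)\|+2\lambda\|x-w^+\|+2\lambda r\le3\|\nabla F(x)\|+2\lambda r.
\]
So Assumption~\ref{as:noise} holds for $F$ with parameters $18\hat\rho$ and $\hat\sigma^2+8\hat\rho\lambda^2r^2$. Take $K=24L/\lambda$ and $S=1+2048\hat\rho+1024\hat\sigma^2/\varepsilon^2$. Conditionally on $w$, Theorem~\ref{thm:upper} shows that the new replica $w'$ satisfies
\[
\E f(w')\le\E F(w')\le F(w^+)+\frac{\lambda r^2}4+\frac{\varepsilon^2}{32\lambda}\le f(w)-\frac{(2\lambda r)^2}{16\lambda}+\frac{\varepsilon^2}{32\lambda},
\]
where we used $F(w^+)\le f(w)-\lambda r^2/2$. Summing over $\lceil32\lambda\Delta_0/\varepsilon^2\rceil$ stages shows that the starting point of a uniformly random stage has $\E(2\lambda r)^2\le\varepsilon^2$. Each stage takes $O(\chi\Psi(L/\lambda)\sqrt{L/\lambda}+\hat\sigma^2/\varepsilon^2)$ rounds. \qed

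\end{document}
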